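# The Price of Memory: Collusion and Repayment in Shared Resource Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a loan an online resource-sharing mechanism can repay when agents may collude. There are $n\ge3$ agents with equal endowments, time-varying demands, and capped linear utilities.

We first characterize static max-min fairness, which has no memory. Consider any deterministic mechanism that is Pareto efficient, satisfies sharing incentives, treats equals equally, and cannot be manipulated by one or two agents. It must give exactly the utilities of static max-min fairness until some agent consumes more than half of the pool in a single round. The threshold of one half is tight.

We then allow coalitions to gain a factor of $1+\varepsilon$. In a benchmark where a lender asks for its resources back, credit-fair and efficient mechanisms return $\Theta(n)$ units, and static max-min fairness returns fewer than two. Over all randomized online mechanisms, the best expected repayment is $n^{(1+o(1))\ln\ln(1/\varepsilon)/\ln(1/\varepsilon)}$, as $n\to\infty$ and then $\varepsilon\to0$. A randomized mechanism that is anonymous, efficient, and satisfies sharing incentives attains this bound.

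## 1 Introduction

Agents with fluctuating demands can serve more of their needs by pooling their resources. Three requirements on such a pool are standard. *Pareto efficiency (PE)* forbids waste. *Sharing incentives (SI)* makes joining the pool at least as good as staying out. *Strategyproofness (SP)* makes honest reporting optimal for each agent.

*Static max-min fairness (SMMF)* has all three properties [Freeman et al. 2018]. It also ignores the past, so agents with equal average demands can end up a factor $\Omega(n)$ apart [Vuppalapati et al. 2023]. Dynamic max-min fairness (DMMF), Karma, and LendRecoup respond by keeping accounts. Zahedi and Freeman [2026] axiomatize such accounts as *credit fairness* and prove that no anonymous mechanism combines it with PE and SP. They also remark that they know of no mechanism besides SMMF with all three standard properties.

Their theorem excludes one form of accounting. Could a different form repay lenders and retain the incentives of SMMF? Those incentives go beyond SP: under SMMF, no coalition can raise its total utility. This matters when the agents are teams within one organization, or accounts with a common owner. We give two answers, both for equal endowments.

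**Exact resistance to collusion.** *Pair strategyproofness (PSP)* asks that no one or two agents can misreport so that each strictly gains. For $n\ge3$, we show that a deterministic mechanism satisfying PE, SI, PSP, and equal treatment gives the same utilities as SMMF until someone consumes more than half of the pool in one round (Theorem 1). No assumption is made about how the mechanism records the past. Hence, in pools without such a dominant user, these axioms rule out every form of repayment.

**Approximate resistance to collusion.** Suppose coalitions may raise their total utility by a factor of at most $1+\varepsilon$. We measure *repayment* by what a long-idle agent is guaranteed when it asks for the pool, in a benchmark where half of the agents always have high demand (Definition 3). Let
$$\delta(\varepsilon)=\frac{\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}.$$
No online mechanism repays more than $n^{(1+o(1))\delta(\varepsilon)}$, even if it is randomized, wasteful, or asymmetric (Theorem 2). Our randomized mechanism Taper matches this exponent, including its leading constant (Theorem 3). Table 1 summarizes the results.

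| Mechanism | Resistance to collusion | Repayment |
|---|---|---|
| SMMF | ratio $1$ | $<2$ |
| Any deterministic one with PE, SI, equal treatment | PSP | $<2$ |
| Any online mechanism | ratio $\le1+\varepsilon$ | $\le n^{(1+o(1))\delta(\varepsilon)}$ |
| Taper (randomized; PE, SI, anonymous) | ratio $\le1+\varepsilon$ | $\ge n^{(1-o(1))\delta(\varepsilon)}$ |
| Any credit-fair and PE one | ratio $>1.01$ for large $n$ | $\ge n/2$ |

**Table 1: Collusion and repayment** with unit endowments. Limits take $n\to\infty$ first and $\varepsilon\to0$ second.

## 2 Related Work

Besides Zahedi and Freeman [2026], the closest work is that of Fikioris et al. [2021]. They show that under DMMF an individual gains at most a factor $3/2$ and a coalition at most a factor $2$. Our analysis of Taper builds on their potential function, the total excess allocation caused by a deviation. Their bounds concern particular mechanisms, whereas our impossibility results range over all mechanisms. Theorem 1 uses a stronger incentive axiom than the impossibility theorem of Zahedi and Freeman, and in return it needs no credit axioms.

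In a single round, SMMF is the uniform rule, characterized by Sprumont [1991] and Ching [1994]. Schummer [2000] introduced bribe-proofness, and Massó and Neme [2007] studied it in the division problem. Wakayama [2006] showed that bribe-proofness and symmetry single out the uniform rule. Our within-round arguments follow this literature. The new difficulty is to eliminate dependence on earlier rounds.

Aleksandrov and Walsh [2019] prove that SP forces non-wasteful online mechanisms to be memoryless when item values are arbitrary. Their proof makes a later item much more valuable than earlier ones, which is impossible in our model. Here SP does permit some memory; see Sadok et al. [2021] and Proposition 1. Offline, Li et al. [2021] show that lexicographic maximin fairness is group strategyproof, although it satisfies SI only up to a factor of two. Collusion has also been studied in scrip systems [Kash et al. 2012] and in offline fair division [Huang et al. 2025].

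Finally, we borrow two ideas from online matching: agents that the algorithm cannot yet tell apart [Karp et al. 1990], and concave returns [Devanur and Jain 2012].

## 3 Preliminaries

Each of $n\ge3$ agents contributes one unit per round. In round $t$, agent $i$ has a demand $d_{i,t}\ge0$ and submits a report. An *online mechanism* chooses allocations $a_{i,t}\ge0$ with $\sum_i a_{i,t}\le n$, using only the reports from rounds $1,\dots,t$. The utility of $i$ over $T$ rounds is $\sum_{t\le T}\min(a_{i,t},d_{i,t})$.

The *consumption* $x_{i,t}$ is the minimum of the allocation and the report. An agent is *served* if it consumes its whole report. We write $z^+=\max(z,0)$. For randomized mechanisms, demands and misreports are fixed in advance, and utilities are expectations.

**Properties of Mechanisms.** A mechanism is *PE* if total consumption in each round is the minimum of $n$ and the total report. It satisfies *SI* if, for every $T$, a truthful agent obtains at least $\sum_{t\le T}\min(d_{i,t},1)$. It satisfies *equal treatment* if two agents with identical reports through round $t$ consume the same amount in round $t$. Anonymity implies equal treatment.

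**Definition 1.** A mechanism is *pair strategyproof* if, for every demand profile and horizon, no set of one or two agents has a joint misreport that strictly raises the utility of each member.

**Definition 2.** A mechanism has *collusion ratio* at most $\gamma$ if, for every demand profile, horizon, and coalition, no joint misreport gives the coalition more than $\gamma$ times its truthful total utility.

SMMF gives each agent the minimum of its report and a level $\mu\ge1$. The level exhausts the pool, with $\mu=\infty$ if the reports sum to at most $n$.

SMMF has collusion ratio $1$, and is therefore PSP. Indeed, if a misreport does not raise $\mu$, no member gains. If it raises $\mu$, no outsider loses, while the total utility of all agents was already maximal.

## 4 Pair Strategyproofness

The following example shows how two agents can exploit an accounting system.

**Example 1.** Three agents have demands $(3,3,0)$ in round 1 and $(3,0,3)$ in round 2. LendRecoup [Zahedi and Freeman 2026] allocates $(1.5,1.5,0)$ and then $(0.75,0,2.25)$. If agent 1 reports zero in round 1, the allocations become $(0,3,0)$ and $(1.5,0,1.5)$. The total utility of agents 1 and 2 rises from $3.75$ to $4.5$.

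The pair has moved its debt to the member who does not mind carrying it. We show that this manipulation constrains arbitrary mechanisms. Throughout Sections 4.1 and 4.2, $M$ is deterministic and satisfies PE, SI, PSP, and equal treatment.

### 4.1 Properties

Although the model has no money, later rounds can serve as side payments.

**Lemma 1.** *No set $S$ of at most two agents can raise its total utility by misreporting.*

*Proof.* For one agent, this is part of PSP. Suppose a misreport by $\{i,j\}$ changes their utilities over $T$ rounds by $g_i$ and $g_j$, where $g=g_i+g_j>0$. Append $L$ rounds in which $i$ and $j$ demand $n$ and everyone else demands zero.

Let $w_i,w_j$ be their utilities in the appended rounds when they are truthful throughout. PE gives $w_i+w_j=Ln$, and SI gives $w_i,w_j\ge L-nT$. For large $L$, the numbers $z_i=w_i-g_i+g/2$ and $z_j=w_j-g_j+g/2$ are nonnegative and sum to $Ln$.

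The pair can use the original misreport and then report $z_i/L$ and $z_j/L$ in each appended round. PE serves these reports. Each agent gains $g/2$, contradicting PSP. ∎

Consequently, suppose a profile $d$ produces consumptions $x$, and a change in the reports of $S$ produces $x'$. For $|S|\le2$ and every $T$,
$$\sum_{i\in S}\sum_{s\le T}\min(x'_{i,s},d_{i,s})\le\sum_{i\in S}\sum_{s\le T}x_{i,s}.\tag{1}$$

A *history* $h$ lists the reports before the current round. It is *feasible* if the reports in each round sum to at most $n$, so that all are served. Let $y(h,d)$ be the consumption vector when the current reports are $d$. The *cap* of agent $j$ is $y_j(h,(n,d_{-j}))$, where $(n,d_{-j})$ means that $j$ reports $n$.

**Lemma 2.**

*(a) Trimming one report to the corresponding consumption changes no consumption in any round.*

*(b) The value $y_j(h,d)$ is the minimum of $d_j$ and the cap of $j$. Raising $d_j$ does not raise $y_i(h,d)$ for any $i\ne j$.*

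*(c) Let $h\le h'$ be feasible histories that differ only in the reports of $j$, by $\Delta$ in total. Then $y_j(h',d)\le y_j(h,d)$, and equality implies $y(h',d)=y(h,d)$. Moreover, $|y_i(h',d)-y_i(h,d)|\le\Delta$ for all $i$.*

Each part follows from (1). The omitted proofs of this section are in Appendix A.

Let $z\ge0$ have coordinates summing to $n$. Agent $k$ is *blocked at $(h,z)$* if $y(h,(n,z_{-k}))=z$. In words, $k$ cannot take anything from the others by asking for more. By PE, it suffices that $k$ consumes at most $z_k$, or that all other agents are served.

**Lemma 3.** *Let $h$ be feasible.*

*(a) If $y_k(h,d)<d_k$, then $k$ is blocked at $(h,y(h,d))$.*

*(b) A blocked agent $k$ remains blocked after any of the following changes: moving part of $z$ from other agents to $k$; lowering another agent's past reports; or raising the past reports of $k$ while preserving feasibility.*

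*(c) If $k$ reports no more than $j$ in every round of $h$, and $z_k<z_j$, then $k$ is not blocked at $(h,z)$.*

The next lemma is the general form of Example 1.

**Lemma 4.** *Suppose that in each round of $h$, the reports sum to $n$ and agent $\ell$ has a largest report. Obtain $h'$ by transferring part of agent $j$'s report to $\ell$ in each round. If $y_\ell(h',d)=d_\ell$, then $y(h',d)=y(h,d)$.*

*Proof.* We first show that raising all past reports of $\ell$ to $n$ changes no consumption. Raise its report in round $s$, keeping the earlier rounds as in $h$, and let $z$ be the resulting consumption in round $s$. If some $i\ne\ell$ were not served, then
$$z_i<h_{i,s}\le h_{\ell,s}\le z_\ell.$$
This contradicts parts (a) and (c) of Lemma 3. Thus $z=h_s$, and by Lemma 2(a) no later consumption changes, whatever the later reports are. Applying this from the last past round to the first proves the claim.

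Now let $\ell$ truly demand $n$ in every past round. By reporting as in $h'$, the pair $\{j,\ell\}$ keeps its past total utility. Hence (1) gives
$$y_j(h',d)+y_\ell(h',d)\le y_j(h,d)+y_\ell(h,d).$$
Since $y_\ell(h',d)=d_\ell\ge y_\ell(h,d)$, we obtain $y_j(h',d)\le y_j(h,d)$.

Let $h''$ be the coordinatewise minimum of $h$ and $h'$. It arises from $h'$ by lowering the past reports of $\ell$. By Lemma 2(c), $\ell$ remains served and $y(h'',d)=y(h',d)$.

It also arises from $h$ by lowering the past reports of $j$, so $y_j(h'',d)\ge y_j(h,d)$. This must therefore be an equality, and Lemma 2(c) gives $y(h'',d)=y(h,d)$. ∎

### 4.2 Characterization

**Theorem 1.** *Let $n\ge3$ agents have unit endowments, and let $M$ be a deterministic mechanism satisfying PE, SI, PSP, and equal treatment. Suppose agent $k$ has consumed at most $n/2$ in every round before $t$. Then, in round $t$, either $k$ is served or it consumes at least as much as every other agent.*

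*In particular, if no agent has consumed more than $n/2$ in an earlier round, the consumptions in round $t$ are those of SMMF.*

*Proof.* Suppose that $k$ is not served and consumes less than another agent. Let $z$ be the consumption vector in round $t$. We will change the history until it is symmetric, while keeping $k$ blocked.

**Step 1: Simplifying the history.** Trim all past reports using Lemma 2(a). The history is now feasible, and $k$ is blocked by Lemma 3(a). Lower the past reports of all other agents to zero, and then raise those of $k$ to $n/2$. Call the result $h^*$. By Lemma 3(b), $k$ is blocked at $(h^*,z)$.

**Step 2: Finding a partner.** Let $i$ maximize $z_i$, and choose any third agent $\ell$. If $z_\ell\ge z_k$, replace both by their average, which is less than $z_i$. Then move a sufficiently small amount from $i$ to $k$. By Lemma 3(b), we may thus assume that $k$ is blocked at $(h^*,z)$ and
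$$z_\ell<z_k<z_i.$$
Fix the current reports $d=(n,z_{-k})$, and put $\eta=(z_k-z_\ell)/2>0$.

**Step 3: A path of histories.** For $\theta\in[n/3,n/2]$, let $h(\theta)$ be the history in which $(i,k,\ell)$ report
$$(n-2\theta,\ \theta,\ \theta)$$
in every round, and everyone else reports zero.

Agents $k$ and $\ell$ have the same past in $h(\theta)$. If both now report $n$, then equal treatment and PE give each at least $(z_k+z_\ell)/2$. The cap of $\ell$ at $(h(\theta),d)$ is therefore at least $z_\ell+\eta$.

By Lemma 2(c), a cap changes by at most the $L^1$ distance between two feasible histories: pass through their coordinatewise minimum, one agent at a time. Hence $\ell$ is served under $d$ after every feasible history within distance $\eta$ of some $h(\theta)$.

**Step 4: Following the path.** The history $h(n/2)$ arises from $h^*$ by raising the past reports of $\ell$, who is served after both. Lemma 2(c) gives $y(h(n/2),d)=z$.

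Take $\xi>0$ with $2\xi t\le\eta$ and $\theta-\xi\ge n/3$. Let $g$ be the history in which $(i,k,\ell)$ report
$$(n-2\theta,\ \theta-\xi,\ \theta+\xi)$$
in every round. It arises from $h(\theta)$ by transferring $\xi$ from $k$ to $\ell$. It also arises from $h(\theta-\xi)$ by transferring $2\xi$ from $i$ to $\ell$. Agent $\ell$ has a largest report in both starting histories, and by Step 3 it is served after $g$. Two applications of Lemma 4 give
$$y(h(\theta),d)=y(g,d)=y(h(\theta-\xi),d).$$

After finitely many steps, $y(h(n/3),d)=z$. So $k$ is blocked at $(h(n/3),z)$, although $k$ and $i$ have identical pasts and $z_k<z_i$. This contradicts Lemma 3(c).

Finally, an efficient consumption vector in which every unserved agent has a largest consumption is the SMMF vector. ∎

Neither the threshold nor the use of pairs can be improved.

**Proposition 1.** *For $\tau\in\{n/2,1\}$, there is a deterministic, anonymous mechanism satisfying PE and SI with the following property. If everyone demands $n$ in round 2, then agents who consumed more than $\tau$ in round 1 receive strictly less than the remaining agents. For $\tau=n/2$, the mechanism has collusion ratio $1$. For $\tau=1$, it is SP.*

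## 5 Repayment

We now permit a small gain from collusion and drop the other axioms. From here on, $n\ge8$ is a multiple of four.

### 5.1 Formal Definition

Our benchmark is modeled on the motivating example of Zahedi and Freeman [2026], in which an agent lends for several rounds and then needs a large allocation.

**Definition 3.** A *lending episode* is a demand profile ending in a round $t\in\{n+1,\dots,2n\}$ with the following structure.

- A set $H$ of $n/2$ agents demand $n$ in every round.
- A disjoint set $I$ of $n/4$ agents demand zero before round $t$.
- The remaining agents have arbitrary demands before round $t$.
- In round $t$, one agent $i\in I$ demands $n$, and all other agents outside $H$ demand zero.

The *repayment* $R(M)$ is the infimum, over all lending episodes, of the expected consumption of $i$ in round $t$.

SMMF repays $n/(n/2+1)<2$. It never gives anyone more than two units in a round of an episode, so every mechanism covered by Theorem 1 repays the same amount.

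**Proposition 2.** *Every credit-fair and PE mechanism has $R(M)\ge n/2$.*

*Proof.* We use three facts from Zahedi and Freeman [2026] about the credit balances $c_{j,t}$, which start at zero.

- If total demand is at least $n$, then $c_{j,t+1}=c_{j,t}+1-a_{j,t}$ (their Lemma 1).
- We have $a_{j,t}\ge\min(d_{j,t},1+\min(0,c_{j,t}))$ (CF4).
- If some $j$ receives more than $(1+c_{j,t})^+$, then every $k$ receives at least $\min(d_{k,t},1+c_{k,t})$ (CF5).

The first two facts show inductively that balances in $H$ are nonpositive, and the first gives $c_{i,t}=t-1\ge n$. If a member of $H$ receives more than one unit in round $t$, then (CF5) gives $i$ at least $n$ units. Otherwise, PE leaves $i$ at least $n/2$. ∎

### 5.2 An Upper Bound

**Theorem 2.** *Let $0<\varepsilon\le e^{-2}$, and let $n$ be sufficiently large in terms of $\varepsilon$. Every possibly randomized online mechanism with collusion ratio at most $1+\varepsilon$ satisfies*
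$$R(M)\le n^{(\ln\ln(1/\varepsilon)+10)/\ln(1/\varepsilon)}.$$

A returning lender's allocation per round must be small if many lenders return together, and also if it stays for a long time. The proof shows that the allocation cannot fall quickly in both directions at once. If it did, agents who will stay longer could profitably yield to agents who are about to leave.

*Proof.* Write $\gamma=1+\varepsilon$. Randomly relabeling the agents at the outset preserves the collusion bound and does not lower $R(M)$. We may therefore assume that expected utilities are symmetric under relabeling.

Call an agent *fresh* if its demand is always zero, and *active* in a round if it demands $n$. We use the following observation.

*Padding.* Giving arbitrary demands to fresh agents multiplies the utility of any other group by at most $\gamma$. This holds because the group and the fresh agents could form a coalition and report those demands.

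**The environments.** Fix an integer $K\ge2$. Let $D=\lfloor\log_K n\rfloor$, and let $N=2^J$ be the largest power of two with $N\le n/(4KD)$. For large $n$, we have $D\ge2$ and $J\ge1$.

Split the interval $\{n+1,\dots,n+K^D\}$ recursively into $K$ equal consecutive parts. This gives a tree of depth $D$ whose leaves are single rounds.

For each node $v$, define a profile $\Omega(v)$. The agents of $H$ are always active. For each left sibling $u$ of $v$ or of an ancestor of $v$, a separate block of $N$ agents is active exactly during $u$. All other agents are fresh.

There are at most $(K-1)D$ blocks, and all of them finish before $v$ begins. We will add at most $2N$ further agents, so at most $n/4$ agents outside $H$ are ever used.

Let $V(m,v)$ be the utility per agent when $m$ fresh agents of $\Omega(v)$ are made active during $v$. For a leaf $v$ and $m=1$, this is a lending episode. Thus $V(1,v)\ge R(M)$ at every leaf.

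**The deviation.** Let $v$ have children $v_1,\dots,v_K$, and let $2m\le N$. Let $W_j$ be the utility per agent when $m$ fresh agents of $\Omega(v_j)$ are made active during $v_j\cup\dots\cup v_K$. Then $W_1=V(m,v)$. Set $W_{K+1}=0$.

Add two groups $P$ and $Q$ of $m$ agents each to $\Omega(v_j)$. Group $P$ is active during $v_j$, and group $Q$ during $v_j\cup\dots\cup v_K$. The groups are indistinguishable until $v_j$ ends, so a member of $P$ obtains $V(2m,v_j)$. By padding, a member of $Q$ obtains at most $\gamma W_j$.

Now let $Q$ report zero during $v_j$. A member of $P$ then obtains $V(m,v_j)$. A member of $Q$ obtains at least $W_{j+1}/\gamma$. Indeed, for $j<K$, padding $P$ to size $N$ produces the profile that defines $W_{j+1}$. The collusion bound for $P\cup Q$ yields
$$V(m,v_j)+W_{j+1}/\gamma\le\gamma V(2m,v_j)+\gamma^2W_j.$$

Multiply by $w_j=\gamma^{-3(j-1)}$ and sum over $j$. The $W$ terms telescope, leaving
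$$\sum_jw_jV(m,v_j)\le\gamma\sum_jw_jV(2m,v_j)+\gamma^2V(m,v).\tag{2}$$

**The recursion.** Walk down from the root, choosing child $j$ with probability proportional to $w_j$. Let $f(r,s)$ be the expectation of $V(2^r,v)/|v|$ at depth $s$. With $\Lambda=\gamma^2K/\sum_jw_j\ge1$, inequality (2) gives
$$f(r,s)\le\gamma f(r+1,s)+\Lambda f(r,s-1)\qquad(r<J,\ s\ge1).\tag{3}$$

Capacity gives $f(J,s)\le n/N\le8KD$.

For the other boundary, consider $m$ agents who are truly active from round 1. They are symmetric with $H$, so each obtains at most $4n$ by the end of the root interval. By reporting zero in the first $n$ rounds, each obtains at least $V(m,\mathrm{root})$. Thus $f(r,0)\le4\gamma n/K^D\le8K$.

Fix $\eta\in(0,1)$, and put $\alpha=\gamma/(1-\eta)$ and $\beta=\Lambda/\eta$. Since $\gamma/\alpha+\Lambda/\beta=1$, induction using (3) gives $f(r,s)\le8KD\,\alpha^{J-r}\beta^s$. Hence
$$R(M)\le f(0,D)\le8KD\,n^{\log_2\alpha+\log_K\beta}.\tag{4}$$

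Choose $K=\lceil1/\varepsilon\rceil$ and $\eta=1/\ln(1/\varepsilon)\le1/2$. Then $\Lambda\le\gamma^{3K}\le e^6$, so $\log_K\beta\le\eta(\ln\ln(1/\varepsilon)+6)$. Also $\log_2\alpha\le3\eta$, and $8KD\le n^\eta$ for large $n$. Substituting in (4) proves the theorem. ∎

Inequality (4) is also informative for moderate $\varepsilon$. Taking $\gamma=1.01$, $K=100$, and $\eta=0.15$ gives $\Lambda<3.17$ and $R(M)=O(n^{0.92})$. Thus, in large pools, repaying any constant fraction of $n$ requires a collusion ratio above $1.01$.

## 6 Taper Mechanism

We now match Theorem 2. Taper pays a bonus out of unused endowments. An agent's bonus declines slowly as it accumulates, and the total bonus grows almost proportionally with the number of claimants. An agent who yields therefore passes only a small fraction of its bonus to others, and usually cannot recover all of it later.

For $0<\varepsilon<1$, let $p\in(0,1)$ solve $p^{1/p}=\varepsilon$. Set
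$$q=1+p,\qquad \sigma=p/q,\qquad \rho=\varepsilon/6,\qquad L=(n/5)^{1/q}.$$

**Algorithm 1: Taper.** Each agent has a *meter* $X_i$, initially $1$. In each round, given reports $d$:

1. Let $C=\sum_i(1-d_i)^+$. For $\lambda\ge0$, define
$$b_i(\lambda)=\min\left\{(d_i-1)^+,\ (X_i^q+q\lambda)^{1/q}-X_i,\ L-X_i\right\},\qquad B(\lambda)=\lambda+\sum_ib_i(\lambda).$$
2. Find $\lambda\ge0$ such that
$$\big((n+1)\lambda\big)^{1-\sigma}B(\lambda)^\sigma=C.\tag{5}$$
The *bonus* of $i$ is $b_i=b_i(\lambda)$. Add it to $X_i$.
3. Flip an independent coin. With probability $1-\rho$, allocate by SMMF. Otherwise, allocate
$$a_i=\max\{\min(d_i,1)+b_i,\ \min(d_i,\nu)\},$$
where $\nu\ge0$ is the least value for which the total is $\min(n,\sum_i d_i)$.

The meters do not depend on the coins. The left side of (5) increases continuously and strictly from zero to infinity, so $\lambda$ is well defined.

Concavity gives $b_i(\lambda)\le\lambda X_i^{-p}\le\lambda$. Hence $\lambda\le B(\lambda)\le(n+1)\lambda$, and (5) implies
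$$B(\lambda)\le C,\qquad \frac{C}{n+1}\le\lambda\le n^\sigma.\tag{6}$$

The amounts $\min(d_i,1)+b_i\le d_i$ therefore sum to at most $n$. Consequently, $\nu$ exists and is at most the SMMF level. Taper is anonymous, and it satisfies PE and SI for every outcome of the coins.

**Theorem 3.** *For $0<\varepsilon<1$ and unit endowments, the randomized mechanism Taper has collusion ratio at most $1+\varepsilon$ and repayment at least*
$$\frac{\varepsilon}{60}\,n^{p/(1+p)^2}.$$

Fix a coalition $S$, a horizon, true demands $d$, and a misreport. Hats denote quantities under the misreport. The *useful bonus* of agent $i$ in a round is $v_i=\min(\hat b_i,(d_i-1)^+)$.

Let $U_0$ be the coalition's truthful utility under SMMF. Let $U_b$ be its total truthful bonus, and let $\hat U_b$ be its total useful bonus under the misreport. The following lemma is proved in Appendix B.

**Lemma 5.** $\hat U_b\le(1+\varepsilon)U_b+4U_0$.

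*Proof of Theorem 3.* We treat the two claims in turn.

**Collusion.** The truthful utility of $S$ is at least $(1-\rho)U_0+\rho U_b$.

Let $\hat s_i\ge\min(\hat d_i,1)$ be the SMMF allocation under the misreport. When the bonus is paid, the true utility of $i$ is at most $\min(d_i,\hat s_i)+v_i$. To see this, note that $\min(\hat d_i,\hat\nu)\le\hat s_i$. Also, $\hat b_i>0$ implies $\hat s_i\ge1$, and $\min(d_i,1+\hat b_i)=\min(d_i,1)+v_i$.

Since SMMF has collusion ratio $1$, the misreport earns at most
$$U_0+\rho\hat U_b\le(1+4\rho)U_0+(1+\varepsilon)\rho U_b.$$
The claim follows from $1+4\rho\le(1+\varepsilon)(1-\rho)$.

**Repayment.** In each round of a lending episode, $C\ge n/4\ge(n+1)/5$. By (6), $1/5\le\lambda\le\sqrt n\le n-1$. For $j\in H$, the demand term in $b_j$ is therefore redundant, and $X_j^q$ grows by at least $1/5$ per round until it reaches $L^q=n/5$. After $n$ rounds, all meters in $H$ equal $L$.

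In the final round, only the lender $i$ has a positive bonus, so $B(\lambda)\le2\lambda$. Equation (5) gives $\lambda\ge n^\sigma/10$. Since $X_i=1$,
$$1+b_i=\min\{(1+q\lambda)^{1/q},L\}\ge n^{\sigma/q}/10.$$
The lender receives at least this amount with probability $\rho$. ∎

As $\varepsilon\to0$, the equation $(1/p)\ln(1/p)=\ln(1/\varepsilon)$ gives $p=(1+o(1))\delta(\varepsilon)$. Theorems 2 and 3 therefore match.

**Corollary 1.** *Let $R_\varepsilon(n)$ be the supremum of $R(M)$ over randomized online mechanisms with unit endowments and collusion ratio at most $1+\varepsilon$. As $\varepsilon\to0$, both the lower and the upper limit of $\log_n R_\varepsilon(n)$ for $n\to\infty$ are*
$$(1+o(1))\frac{\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}.$$
*The same holds if anonymity, PE, and SI are also required.*

## 7 Conclusion

We have determined how resistance to collusion limits repayment in pools with equal endowments. Under PE, SI, and equal treatment, a deterministic mechanism that resists pairs must behave like SMMF until some agent takes more than half of the pool. Any fixed tolerance for collusion permits polynomial expected repayment in our benchmark, and we have identified the exponent as that tolerance vanishes.

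Several questions remain. Taper uses randomization, and we do not know whether a deterministic mechanism attains the same exponent. We also do not know the least collusion ratio that permits $\Omega(n)$ repayment. Finally, unequal endowments and multiple resource types are outside the scope of our results.

## A Omitted Material from Section 4

### A.1 Proof of Lemma 2

**(a)** Trim the report of $j$ in round $s$. Apply (1) with horizon $s$ and $S=\{j\}$, taking the trimmed profile as the truth. It shows that $j$ consumes the same amount in round $s$ under both profiles.

Every consumption under either profile is now bounded by the corresponding report in both. Applying (1) in both directions shows that $\{j\}$, and each pair $\{i,j\}$, has the same total consumption under the two profiles at every horizon. Taking differences proves the claim.

**(b)** Let $d'$ arise from $d$ by raising $d_j$, and write $y,y'$ for the outcomes. With $S=\{j\}$, inequality (1) gives $y_j\le y'_j$ and $\min(y'_j,d_j)\le y_j$. Thus $y_j=\min(y'_j,d_j)$. Since consumption never exceeds $n$, this proves the cap formula.

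With $S=\{i,j\}$ and truth $d$, it gives $\min(y'_j,d_j)+y'_i\le y_j+y_i$. Hence $y'_i\le y_i$.

**(c)** Reporting $h'$ when the truth is $h$ loses no past utility. Reporting $h$ when the truth is $h'$ loses at most $\Delta$. For $S=\{j\}$ and for each pair $S\ni j$, inequality (1) therefore gives
$$0\le\sum_{i\in S}\big(y_i(h,d)-y_i(h',d)\big)\le\Delta.$$
This implies both stated inequalities. If the term for $j$ is zero, every other term is nonnegative. By PE, the terms sum to zero over all agents, so all of them vanish. ∎

### A.2 Proof of Lemma 3

**(a)** By PE, $y(h,d)$ sums to $n$. Trim the current reports of the other agents. Agent $k$ is still unserved, so its consumption equals its cap. Reporting $n$ gives it the same amount.

**(b)** If another agent's current report is lowered, all agents other than $k$ remain served by Lemma 2(b). If another agent's past reports are lowered, that agent remains served, so Lemma 2(c) leaves the outcome unchanged. If the past reports of $k$ are raised, its consumption cannot increase, again by Lemma 2(c).

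**(c)** Suppose $k$ is blocked. By (b), we may lower the past reports of $j$ to equal those of $k$. If both now report $n$ and the others report $z$, then equal treatment and PE give $k$ at least $(z_j+z_k)/2>z_k$. Lowering the report of $j$ to $z_j$ cannot hurt $k$, by Lemma 2(b). This contradicts $k$ being blocked. ∎

### A.3 Proof of Proposition 1

Use SMMF in every round except round 2. In round 2, let $\phi_j=(x_{j,1}-\tau)^+$ and allocate $\min(d_j,(\mu-\phi_j)^+)$. Here $\mu=\infty$ if there is no shortage, and otherwise $\mu$ is the least level that exhausts the pool.

Anonymity, PE, and the stated penalty are immediate. Since $\mu\ge1$, agent $j$ falls short of its standalone utility in round 2 by at most $\phi_j$. It exceeded its standalone utility in round 1 by at least that amount, so SI holds.

Let a coalition $S$ misreport, and let $\Gamma\ge0$ be its loss in round 1. Hats denote the misreport. If the level in round 2 does not rise, the coalition gains at most $\sum_{j\in S}(\phi_j-\hat\phi_j)^+$ in that round. If the level rises, its gain is at most the outsiders' loss, which is at most $\sum_{j\notin S}(\hat\phi_j-\phi_j)^+$. Later rounds offer no gain, so it suffices to bound each sum by $\Gamma$.

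If the second sum is positive, the level in round 1 rose, and all outsiders consumed weakly more. Their total gain in that round is at least the sum and at most $\Gamma$.

For the first sum with $S=\{j\}$, we have $\Gamma\ge(x_{j,1}-\hat x_{j,1})^+\ge(\phi_j-\hat\phi_j)^+$. This proves SP for both values of $\tau$.

For $\tau=n/2$ and arbitrary $S$, at most one agent $j$ has $\phi_j>0$. If that agent belongs to $S$, all other members were served in round 1 under truthful reporting, and they cannot gain there. The same bound on $\Gamma$ therefore applies. ∎

## B Omitted Material from Section 6

### B.1 Proof of Lemma 5

Let $X_i$ be the truthful meter and $Z_i$ its value at the horizon. Let $V_i$ be one plus the accumulated useful bonus under the misreport. Then $V_i\le\hat X_i$, with equality for $i\notin S$. Define
$$\psi_i(V,X)=(V-X)^+-\mathbf 1[i\in S]\int_V^{\max(V,X)}(z/Z_i)^p\,dz,\qquad \Psi=\sum_i\psi_i(V_i,X_i).$$

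Since $X_i\le Z_i$, the integrand is at most one. Each $\psi_i$ is thus nondecreasing and $1$-Lipschitz in $V$. Also, $\psi_i\ge V-X$ for members and $\psi_i\ge0$ for outsiders. Initially $\Psi=0$, and at the horizon
$$\hat U_b-U_b\le\Psi.\tag{7}$$

Fix a round. Let $\lambda$ and $\hat\lambda$ solve (5) in the two runs. Define
$$\tilde v_i=\min(\hat b_i(\lambda),(d_i-1)^+).$$
This is the useful bonus that the deviating run would give at the truthful value $\lambda$.

**Step 1: The change in $\lambda$.** We claim that
$$\sum_i(v_i-\tilde v_i)^+\le\sigma\sum_i(b_i-\tilde v_i)^++(\hat C-C)^+.\tag{8}$$

If $\hat\lambda\le\lambda$, the left side is zero. Otherwise, it is at most $\hat B(\hat\lambda)-\hat B(\lambda)$. If $\lambda=0$, then $C=0$, and (6) proves the claim.

Suppose that $\hat\lambda>\lambda>0$. The function $\hat B$ is concave and vanishes at zero, so $\hat B(\hat\lambda)/\hat B(\lambda)\le\hat\lambda/\lambda$. Dividing the two instances of (5) and using the weighted AM–GM inequality gives
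$$\frac C{\hat C}\,\hat B(\hat\lambda)\le\hat B(\lambda)^{1-\sigma}B(\lambda)^\sigma\le\hat B(\lambda)+\sigma\big(B(\lambda)-\hat B(\lambda)\big).$$

By (6), $(1-C/\hat C)\hat B(\hat\lambda)\le(\hat C-C)^+$. Moreover, $B(\lambda)-\hat B(\lambda)\le\sum_i(b_i-\tilde v_i)^+$. Combining these three bounds proves (8).

Only members change their reports, so $(\hat C-C)^+\le\sum_{i\in S}\min(d_i,1)$. By (8) and the Lipschitz property, $\Psi$ increases in this round by at most
$$\sum_i\Delta_i+\sum_{i\in S}\min(d_i,1),\tag{9}$$
where
$$\Delta_i=\psi_i(V_i+\tilde v_i,X_i+b_i)-\psi_i(V_i,X_i)+\sigma(b_i-\tilde v_i)^+.$$

**Step 2: Bounding $\Delta_i$.** Drop the index $i$, and let
$$F(z)=\min\{z+(d-1)^+,\ (z^q+q\lambda)^{1/q},\ L\}.$$
The function $F$ is nondecreasing, and $F(z)-z$ is nonincreasing. We have $X+b=F(X)$. Since $V\le\hat X$, we also have $V+\tilde v\le F(V)$, with equality for outsiders.

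*Case 1: $i\notin S$.* If $V\le X$, then $F(V)\le F(X)$ and $\tilde v\ge b$, so $\Delta=0$. If $V>X$, then $F(V)\ge F(X)$ and $\tilde v\le b$, so $\Delta=(\sigma-1)(b-\tilde v)\le0$.

*Case 2: $i\in S$ and $\tilde v\le b$.* Adding $\tilde v$ to both arguments does not increase $\psi$, because the integrand is increasing. Raising the second argument further, through a point $z$, lowers $\psi$ at a rate of at least $(z/Z)^p$. Thus
$$\Delta\le\int_{X+\tilde v}^{X+b}\big(\sigma-(z/Z)^p\big)\,dz\le\int_X^{X+b}\big(\sigma-(z/Z)^p\big)^+dz.$$

*Case 3: $i\in S$ and $\tilde v>b$.* Here $d>1$ and $V<X$. Hence $V+\tilde v\le F(V)\le X+b$, and
$$\Delta=\frac{\big((V+\tilde v)^q-V^q\big)-\big((X+b)^q-X^q\big)}{qZ^p}.$$

The first bracket is at most $q\lambda$. Since $b<\tilde v\le d-1$, the demand term does not determine $b$. So either the second bracket equals $q\lambda$, in which case $\Delta\le0$, or $X+b=L$. In the latter case $Z=L$, and (6) gives
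$$\Delta\le\lambda/L^p\le5^\sigma<3=3\min(d,1).$$

**Step 3: Summing over rounds.** For a fixed member, the intervals $[X,X+b]$ partition $[1,Z]$. The integrals from Case 2 therefore total at most
$$\int_1^Z\big(\sigma-(z/Z)^p\big)^+dz\le(\sigma^{1/p}Z-1)^+\le\varepsilon(Z-1),$$
where we used $\sigma^{1/p}\le p^{1/p}=\varepsilon$.

Finally, $\sum_{i\in S}(Z_i-1)=U_b$. The sum of $\min(d_i,1)$ over members and rounds is at most $U_0$, because SMMF satisfies SI. Summing (9) gives $\Psi\le\varepsilon U_b+4U_0$ at the horizon, and (7) completes the proof. ∎
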